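# Greedy Algorithms for Full-Rank Joint Sparse Recovery: Limits of Rank Awareness with Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blanchard, Cermak, Hanle, and Jing proved joint sparse recovery guarantees for five greedy algorithms: SIHT, SNIHT, SHTP, SNHTP, and SCoSaMP. The guarantees ignore the rank of the signal, although their experiments suggested rank awareness. We bound how far the guarantees can be improved for signals with $k$ nonzero rows, rank $k$, and condition number at most $\kappa$. The measurement matrix is real Gaussian of size $m\times n$ with $(m/n,k/m)\to(\delta,\rho)$. The algorithms start from zero, fixed step sizes equal one, and recovery is required on every support. For each fixed $\kappa>1$, the strong phase transitions of SIHT, SHTP, and SNHTP have order $1/\log(1/\delta)$ as $\delta\to0$, which is the order already guaranteed without a rank assumption. The same holds for SNIHT when $\kappa\ge13$. For $\kappa=1$, the transitions of SIHT and SHTP are asymptotic to $\frac{1-\log2}{2\log(1/\delta)}$ and $\frac{\log\log(1/\delta)}{4\log(1/\delta)}$, respectively. In contrast, the transition of SCoSaMP is at least $\min\{1/2,\kappa^{-2}\}$ for every $\delta$, and equals $1/2$ when $\kappa\le\sqrt2$.**

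***Index Terms*—Compressed sensing, greedy algorithms, multiple measurement vectors, rank awareness, strong phase transitions, lower bounds**

## I. Introduction

### A. Joint Sparse Recovery at Full Rank

In the multiple measurement vector (MMV) problem, a matrix $X\in\mathbb R^{n\times l}$ with $k$ nonzero rows is to be recovered from $Y=AX$, where $A\in\mathbb R^{m\times n}$ is known and $m<n$. The difficulty depends on the rank of $X$. At rank one the problem reduces to ordinary compressed sensing, where the usual guarantees ask for $m\gtrsim k\log(n/k)$. At rank $k$, MUSIC recovers every such $X$ from $m=k+1$ generic measurements [2], [3]. An algorithm whose guarantees improve with the rank is called *rank aware*.

Blanchard, Cermak, Hanle, and Jing [1] studied simultaneous versions of Iterative Hard Thresholding (SIHT), Hard Thresholding Pursuit (SHTP), their normalized variants (SNIHT, SNHTP), and Compressive Sampling Matching Pursuit (SCoSaMP). Their sufficient conditions do not involve the rank. In their experiments, however, SNIHT, SNHTP, and SCoSaMP outperformed an explicitly rank aware method. They called for an explanation and suggested that selecting rows by their Euclidean norms might itself be rank aware. We examine this possibility for uniform recovery, on signals that have full rank and are well conditioned.

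### B. Prior Art and Contributions

The closest lower bounds are due to Davies and Eldar [2], who showed that simultaneous orthogonal matching pursuit, one-step thresholding, and mixed norm minimization are rank blind in the worst case. Their examples are small perturbations of rank one matrices, with no control of the condition number. For the greedy methods they exhibit one wrong selection, which does not defeat an algorithm that can later discard an index.

Rank aware subspace methods were developed in [2], [4], [5], [6], while the authors of [7] reported knowing of no rank aware method based on CoSaMP or thresholding. Gains for random coefficients on a fixed support were proved in [8], [9]. SHTP is due to Foucart [10]. For the algorithms considered here, the phase transition analyses [1], [11], [12], [13] give regions of guaranteed success. We know of no earlier region of guaranteed failure for well-conditioned signals of full rank.

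For real Gaussian matrices of proportionally growing size and zero initialization, this article provides:

- examples on which SIHT, SHTP, and SNHTP never converge to the signal, for any condition number bound $\kappa>1$, and on which SNIHT never does, for $\kappa\geq13$, showing that the order of the guarantees in [1] is optimal for these classes;
- the strong phase transitions of unit step SIHT and SHTP for $\kappa=1$ as $m/n\to0$, with sharp constants;
- a proof that SCoSaMP needs only $O(\kappa^2k)$ measurements on the same classes, with its exact transition for $\kappa\le\sqrt2$.

The examples choose the support in stages, taking one column from each of many small groups. This device is adapted from the successive encoder for sparse regression codes of Venkataramanan, Sarkar, and Tatikonda [14]. Fixed points on a wrong support were used by Cartis and Thompson [13], who prove recovery by excluding them. Here we must construct such points and also show that the algorithm is drawn to them from zero.

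### C. Organization

Section II describes the algorithms and states the main results. Section III compares the algorithms. All proofs are in Appendix A.

## II. Recovery Guarantees and Their Limits

### A. Notation

The entries of $A$ are independent $\mathcal N(0,1/m)$ variables, and $(m/n,k/m)\to(\delta,\rho)\in(0,1)^2$. An event holds *with high probability* (w.h.p.) if its probability tends to one. Logarithms are natural, and
$$\Lambda=\log(1/\delta).$$
The columns of $A$ are $a_i$, and $A_S$ is the submatrix with columns in $S$. The orthogonal projection onto its range is $P_S$, and $P_S^\perp=I-P_S$. The matrix $Z_{(S)}$ keeps the rows of $Z$ indexed by $S$ and is zero elsewhere. We identify a row sparse matrix with its block of nonzero rows when convenient. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

For $\kappa\ge1$ and any $l\ge k$, let $\chi^\kappa(k)$ be the set of $X\in\mathbb R^{n\times l}$ with exactly $k$ nonzero rows, rank $k$, and $\sigma_1(X)\le\kappa\,\sigma_k(X)$. Thus $\chi^1(k)$ consists of the matrices whose nonzero rows are orthogonal and of equal length.

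### B. Greedy MMV Algorithms

Let $\texttt{DetectSupport}(Z,q)$ return the indices of the $q$ rows of $Z$ of largest norm, with ties broken by index. As in [1], each algorithm starts from $X^0=0$ and $T^0=\texttt{DetectSupport}(A^*Y,k)$. The residual is $R^j=Y-AX^j$.

The four *hard thresholding algorithms* form the proxy and support
$$W^j=X^{j-1}+\omega^jA^*R^{j-1},\qquad T^j=\texttt{DetectSupport}(W^j,k).$$

- **SIHT and SNIHT** set $X^j=W^j_{(T^j)}$.
- **SHTP and SNHTP** let $X^j$ minimize $\|Y-AZ\|_F$ over $Z$ supported on $T^j$.

SIHT and SHTP use a fixed step $\omega$, equal to $1$ unless stated otherwise. The normalized variants use $\omega^j=\|Z\|_F^2/\|AZ\|_F^2$ with $Z=(A^*R^{j-1})_{(T^{j-1})}$. Consequently
$$\lambda_{\max}(A_{T^{j-1}}^*A_{T^{j-1}})^{-1}\le\omega^j\le\lambda_{\min}(A_{T^{j-1}}^*A_{T^{j-1}})^{-1}.\tag{1}$$
In exact arithmetic, SNHTP has $Z=0$ after its first iteration. Whenever $Z=0$ we allow any step satisfying (1), which is all that the analysis in [1] uses. Our results hold for every such choice.

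**SCoSaMP** sets $S^j=\texttt{DetectSupport}(A^*R^{j-1},2k)$ and $Q^j=T^{j-1}\cup S^j$. It computes the least squares solution $U^j$ supported on $Q^j$, of minimum norm if there are several. It then sets $T^j=\texttt{DetectSupport}(U^j,k)$ and $X^j=U^j_{(T^j)}$.

An algorithm halts only if $R^j=0$. It *recovers* $X$ if its iterates reach or converge to $X$, and otherwise *fails* on $X$. Multiplying $X$ by a positive scalar, or on the right by a matrix with orthonormal rows, does the same to all iterates. It therefore suffices to treat $l=k$.

### C. Strong Phase Transitions at Full Rank

**Definition 1.** *The strong phase transition $\rho^{alg}_\kappa(\delta)$ is the supremum of all $\rho_0\le1$ such that, for every $\rho<\rho_0$, w.h.p. the algorithm alg recovers every $X\in\chi^\kappa(k)$.*

**TABLE I.** Strong phase transitions $\rho_\kappa^{alg}(\delta)$. The first four rows are asymptotic as $\delta\to0$, with constants that may depend on $\kappa$. The last row holds for every $\delta\in(0,1)$.

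| alg | $\kappa=1$ | fixed $\kappa>1$ |
|---|---|---|
| SIHT | $\sim(1-\log2)/(2\Lambda)$ | $\Theta(1/\Lambda)$ |
| SNIHT | $\Omega(1/\Lambda)$ | $\Theta(1/\Lambda)$ if $\kappa\ge13$ |
| SHTP | $\sim\log\Lambda/(4\Lambda)$ | $\Theta(1/\Lambda)$ |
| SNHTP | $\Theta(\log\Lambda/\Lambda)$ | $\Theta(1/\Lambda)$ |
| SCoSaMP | $1/2$ | in $[\min\{1/2,\kappa^{-2}\},\,1/2]$ |

**Theorem 1** (Strong Phase Transitions)**.** *For real Gaussian matrices and the algorithms of Section II-B, the transitions $\rho^{alg}_\kappa(\delta)$ are as stated in Table I.*

The bounds of order $1/\Lambda$ from below follow from [1]. The remaining bounds are proved here. The examples also separate the algorithms on a whole region of the phase space.

**Corollary 1** (Separation)**.** *There are absolute constants $C,\rho_0>0$ with the following property. If $\rho\le\rho_0$ and $\rho\log(1/(\delta\rho))\ge C$, then w.h.p. each hard thresholding algorithm fails on some matrix in $\chi^{13}(k)$, while SCoSaMP recovers every matrix in $\chi^{13}(k)$ in one iteration.*

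The second hypothesis says that $m$ is asymptotically at most $C^{-1}k\log(n/k)$.

## III. Algorithm Comparison

### A. Comparison to the Sufficient Conditions

For the four hard thresholding algorithms, no refinement of the analysis in [1] can gain more than a constant factor for Gaussian matrices as $\delta\to0$. This remains true if the signal is assumed to have full rank and condition number at most 13. Even for orthonormal rows, SIHT requires about $6.52\,k\log(n/k)$ measurements, and SHTP about $4k\log(n/k)/\log\log(n/k)$.

The sufficient conditions in [1, Fig. 1] place SHTP first and SCoSaMP third. On $\chi^\kappa(k)$ with $\kappa$ fixed, the transition of SCoSaMP exceeds those of SHTP and SIHT by a factor that is unbounded as $\delta\to0$.

### B. Comparison to Rank Aware Algorithms

MUSIC has transition $1$ on every class $\chi^\kappa(k)$. Thus the failures in Table I are not caused by a lack of information.

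The proofs show in what sense selection by row norms is rank aware. When $\kappa^2\rho<1$, only a bounded number of false indices can outrank a true one in $A^*Y$, whatever the support. SCoSaMP carries spare indices and absorbs these errors. SNIHT, SHTP, and SNHTP carry none, and one false index can hold its place forever. SIHT fails for a different reason: on some support its fixed step is unstable.

Our supports depend on $A$. The results are therefore consistent with the experiments in [1], which use random supports.

## IV. Conclusion

For uniform recovery with Gaussian matrices, full rank and a bounded condition number remove the logarithmic factor for SCoSaMP. They do not remove it for SIHT, SHTP, or SNHTP when $\kappa>1$, or for SNIHT when $\kappa\geq13$. Perfect conditioning gains only a factor of order $\log\log(1/\delta)$ for the two pursuit algorithms.

We have not determined the order for SNIHT when $\kappa<13$, the constants in the $\Theta$ entries of Table I, or the exact SCoSaMP transition for $\kappa>\sqrt2$.

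## Appendix A: Proofs

The symbol $o(1)$ denotes a quantity tending to zero in probability as $m\to\infty$, with all other parameters fixed, uniformly over column indices. For vectors it refers to the norm. Put
$$\mathcal I(x)=x-1-\log x,\qquad \gamma=2\rho\log\frac{e}{\delta\rho},$$
so that $\binom nk\le e^{m(\gamma+o(1))/2}$. We use the following standard facts [15], [16].

- A $\chi^2_d$ variable exceeds $xd$ (for $x>1$), or is below $xd$ (for $x<1$), with probability at most $e^{-d\,\mathcal I(x)/2}$.
- For $q\le p$, a $p\times q$ matrix with independent $\mathcal N(0,1/m)$ entries has its singular values between $(\sqrt p-\sqrt q)/\sqrt m-o(1)$ and $(\sqrt p+\sqrt q)/\sqrt m+o(1)$.
- The maximum of $N$ independent standard normal variables has variance at most $1$ and mean $\nu_N\sim\sqrt{2\log N}$.

In particular, $\|A\|$ is w.h.p. bounded and
$$\langle a_i,a_{i'}\rangle=\mathbb 1_{\{i=i'\}}+o(1).\tag{2}$$
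Almost surely, any $m$ columns of $A$ are linearly independent.

### A. Technical Lemmas

The first lemma is a simple form of the restricted isometry bounds in [11].

**Lemma 1.** *Let $0<\lambda_-<1<\lambda_+$ and $0<\eta<1$ satisfy $\min\mathcal I(\lambda_\pm)>\gamma+2\rho\log(3/\eta)$. Put $\bar\sigma=\sqrt{\lambda_+}/(1-\eta)$. Then w.h.p. the singular values of every $A_Q$ with $|Q|\le k$ lie in $[\sqrt{\lambda_-}-\eta\bar\sigma,\ \bar\sigma]$.*

*Proof:* Take an $\eta$-net of the unit sphere of $\mathbb R^k$ with at most $(3/\eta)^k$ points. A union bound gives $\lambda_-\le\|A_Qx\|^2\le\lambda_+$ for all $|Q|=k$ and all net points $x$. Approximating a unit vector by a net point gives first the upper and then the lower bound. ∎

**Lemma 2.** *Let $x>\rho$, and let $q$ be a fixed positive integer with $q\rho\,\mathcal I(x/\rho)>\gamma$. Then w.h.p., for every $T$ with $|T|\le k$, fewer than $q$ indices $i\in\{1,\dots,n\}$ satisfy $\|A_{T\setminus\{i\}}^*a_i\|^2>x$.*

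*Proof:* Suppose $J$ consists of $q$ such indices. Enlarge $T\setminus J$ to a set $B$ of size $k$ disjoint from $J$. By (2), for any fixed $\eta>0$ we may assume
$$\|A_J\|^2\le1+\eta,\qquad \|A_B^*A_J\|_F^2\ge q(x-\eta).$$
For fixed $B$ and $J$, condition on an $A_J$ satisfying the first inequality. Then $m\|A_B^*A_J\|_F^2$ is bounded by $1+\eta$ times a $\chi^2_{qk}$ variable. For small $\eta$, the second inequality has probability at most $e^{-m\gamma'/2}$ with $\gamma'>\gamma$. There are at most $n^q\binom nk=e^{m(\gamma+o(1))/2}$ pairs $(B,J)$. ∎

**Stagewise selection.** Put $N=\lfloor1/(2\delta\rho)\rfloor$ and
$$\beta=\rho\,\nu_N^2,$$
with $\beta=0$ if $N\le1$. Assume $\beta>0$. Set aside $a_1$ and $a_2$, and form $k-1$ disjoint groups of $N$ other columns. The groups are divided among a fixed number $L$ of stages. Stage $p$ receives $(\rho_p+o(1))m$ groups, where $\rho_p>0$ and $\sum_p\rho_p=\rho$.

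Stage $p$ uses a unit vector $u_p$ and selects one column from each of its groups.

- An *active* stage selects the column maximizing $\langle a_i,u_p\rangle$. We put $h_p=\rho_p\nu_N^2$.
- A *passive* stage has $u_p=a_2/\|a_2\|$ and selects the column minimizing $|\langle a_i,u_p\rangle|$. We put $h_p=0$.

Let $B_p$ be the set selected, $\mathbf 1_p$ its indicator vector scaled to unit norm, and $b_p=A\mathbf 1_p$. We require $u_p$ to be a function of $a_1,a_2,b_1,\dots,b_{p-1}$ that lies in their span. Finally put
$$B=\textstyle\bigcup_pB_p,\qquad S=B\cup\{1\},\qquad T=B\cup\{2\}.$$

**Lemma 3.** *The selection has the following properties.*

*(a) There are vectors $z_p$ such that $a_1,a_2,z_1,\dots,z_L$ are orthonormal up to $o(1)$, $u_p\in\operatorname{span}(a_1,a_2,z_1,\dots,z_{p-1})$, and $b_p=\sqrt{h_p}\,u_p+z_p+o(1)$.*

*(b) If the Gram matrix $H$ of $b_1,\dots,b_L$ has norm at most $2$, then $\|A_B^*A_B-I\|\le\|H-I\|+C\sqrt\rho+o(1)$, with $C$ absolute.*

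*(c) Up to $o(1)$, $\|A_{B_p}^*a_2\|^2$ is at most $h_p\langle u_p,a_2\rangle^2+\rho_p$ for an active stage and at most $\rho_p/2$ for a passive stage.*

*(d) For $i\ge3$, $\|A_B^*a_i\|^2=\rho+\mathbb 1_{\{i\in B\}}+o(1)$.*

*(e) For $i\notin S\cup T$, $\langle a_i,P_S^\perp a_2\rangle=o(1)$.*

*Proof:* Take independent $\xi_i\sim\mathcal N(0,1/m)$ and $g_i\sim\mathcal N(0,I/m)$, also independent of $a_1,a_2$. Generate the columns of stage $p$ as
$$a_i=\xi_iu_p+(I-u_pu_p^*)g_i,$$
and put $a_i=g_i$ for unused columns. Since $u_p$ depends only on earlier stages, $A$ has the correct law. The selection depends only on $\xi$. Hence $G=[g_i]_{i\in B}$ is a Gaussian matrix, and the unselected $g_i$ are independent of $A_{S\cup T}$.

Put $z_p=G\mathbf 1_p$. Then
$$b_p=z_p+\big(\langle\xi,\mathbf 1_p\rangle-\langle u_p,z_p\rangle\big)u_p.$$
The law of large numbers gives $\langle\xi,\mathbf 1_p\rangle=\sqrt{h_p}+o(1)$, and independence gives $\langle u_p,z_p\rangle=o(1)$. This proves (a).

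Let $F=\operatorname{span}(a_1,a_2,z_1,\dots,z_L)$, with projection $P_F$. Let $\Pi$ project $\mathbb R^B$ onto the orthogonal complement of the vectors $\mathbf 1_p$. Then
$$A_B=\sum_pb_p\mathbf 1_p^*+G\Pi+\Delta,\qquad \Delta=\sum_pu_p\big(\xi_{B_p}-G_{B_p}^*u_p\big)^*\Pi .$$
The operator $\Pi$ centers each block, and each selected $\sqrt m\,\xi_i$ has variance at most $1$. Therefore $\|\Delta\|_F^2\le2\rho+o(1)$. The Gaussian matrix $G\Pi$ is independent of $F$, so
$$\|\Pi G^*G\Pi-\Pi\|\le3\sqrt\rho+o(1),\qquad \|P_FG\Pi\|\le\sqrt\rho+o(1).$$
Since $b_p\in F$, expanding $A_B^*A_B$ proves (b).

For (c), put $\alpha=\langle u_p,a_2\rangle$ and write $A_{B_p}^*a_2=\alpha\xi_{B_p}+G_{B_p}^*(a_2-\alpha u_p)$. Its squared norm is $\rho_p(\alpha^2\mu+1-\alpha^2)+o(1)$, where $\mu$ is the second moment of a selected $\sqrt m\,\xi_i$. In an active stage, $\mu\le\nu_N^2+1$. In a passive stage, $\alpha^2=1+o(1)$ and $\mu\le1-2/\pi<1/2$, the bound being the value for $N=2$.

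Gaussian tail bounds give $\xi_i=o(1)$ and $P_Fg_i=o(1)$, uniformly in $i\ge3$. Thus $a_i=g_i+o(1)$, and (e) follows by independence. The matrix $A_B-G$ has bounded norm and range in $F$. Hence $A_B^*a_i=G^*g_i+o(1)$, and $\chi^2$ concentration gives (d). ∎

The next lemma makes $A_B$ a near isometry whose range almost contains a prescribed combination of $a_1$ and $a_2$.

**Lemma 4.** *There are absolute constants $C$ and $\theta_0\le1/10$ with the following property. Let $0<\theta\le\theta_0$, $\rho\le\theta^2$, and $\beta\ge1$. Let $c,s>0$ satisfy $c^2+s^2=1$, and put*
$$\epsilon=e^{-(1-2\theta)\beta/2}.$$
*There are a stagewise selection and a vector $w\in\mathbb R^B$ with $\|w\|_\infty=o(1)$ such that $r=ca_1+sa_2-A_Bw$ satisfies, up to $o(1)$,*
$$\|A_B^*A_B-I\|\le C\theta\le\tfrac12,\qquad\|r\|\le\epsilon,\qquad|\langle r,a_2\rangle|\le s\epsilon^2,\tag{3}$$
$$\|A_B^*a_1\|^2\ge c^2(1+\tfrac\theta2)(1-\epsilon^2),\qquad\|A_B^*a_2\|^2\le(1+\theta)s^2+(1-\tfrac\theta2)\rho.\tag{4}$$

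*Proof:* Use $L'=\lceil(1-\theta)\beta/\theta\rceil$ equal active stages, followed by a passive stage containing a fraction $\theta$ of the groups. Each active stage has $h_p=h=(1-\theta)\beta/L'\in[\theta/2,\theta]$. Define
$$r_0=ca_1+sa_2,\qquad u_p=\frac{r_{p-1}}{\|r_{p-1}\|},\qquad r_p=r_{p-1}-\frac{\sqrt h}{1+h}\|r_{p-1}\|\,b_p .$$
Take $r=r_{L'}$. The corresponding $w$ is a bounded combination of the $\mathbf 1_p$, so $\|w\|_\infty=o(1)$.

All identities below hold up to $o(1)$. By Lemma 3(a),
$$b_p=\sqrt h\,u_p+z_p,\qquad \frac{r_p}{\|r_p\|}=\frac{u_p-\sqrt h\,z_p}{\sqrt{1+h}},\qquad\|r_p\|^2=(1+h)^{-p}.$$
Thus $b_p$ is orthogonal to $r_p$, and hence to all later $b_{p'}$. The active $b_p$ have squared norm $1+h$, and the passive one has norm $1$. Lemma 3(b) gives the first bound in (3).

Next,
$$(1+h)^{-L'}\le e^{-L'h/(1+h)}\le\epsilon^2,\qquad \langle r,a_2\rangle=s(1+h)^{-L'},$$
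which gives the rest of (3).

Finally, the inner products of $u_p$ with $a_1$ and $a_2$ are $c(1+h)^{-(p-1)/2}$ and $s(1+h)^{-(p-1)/2}$, and
$$\sum_{p\le L'}h(1+h)^{-(p-1)}=(1+h)\big(1-(1+h)^{-L'}\big).$$
The first bound in (4) follows from $\|A_B^*a_1\|^2\ge\sum_p\langle b_p,a_1\rangle^2$. The second follows from Lemma 3(c). ∎

### B. Algorithm Specific Theorems

Lemmas 1 and 2 cover all sets of size at most $k$. The recovery arguments based on them therefore apply to every smaller value of $\rho$ as well. For $X\in\chi^1(k)$ with support $T$, we normalize the nonzero block to be the identity and index its columns by $T$.

**Theorem 2** (SIHT)**.**

*(i) If $0<\omega\le1$ and $\beta>\mathcal I(2/\omega)$, then w.h.p. SIHT with step $\omega$ fails on some $X\in\chi^1(k)$.*

*(ii) If $0<2a<1-\log2$ and $\delta$ is small enough, then $\rho_1^{SIHT}(\delta)\ge a/\Lambda$.*

*Proof:* (i) Since $\mathcal I'(x)=1-1/x$, there is a partition $1=\lambda_0<\dots<\lambda_{L-1}$ with $\lambda_{L-1}>2/\omega$ such that the numbers
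$$h_p=(\lambda_p-\lambda_{p-1})(1-1/\lambda_p)$$
have sum less than $\beta$. Use active stages with these values of $h_p$, and place the remaining groups in a final passive stage.

Start with $x_0=e_2$. Suppose $x_{p-1}$ is a unit vector with $\|Ax_{p-1}\|^2=\lambda_{p-1}+o(1)$, and take $u_p=Ax_{p-1}/\|Ax_{p-1}\|$. By Lemma 3(a), the Gram matrix of $Ax_{p-1}$ and $b_p$ tends to
$$\begin{pmatrix}\lambda_{p-1}&\sqrt{\lambda_{p-1}h_p}\\ \sqrt{\lambda_{p-1}h_p}&1+h_p\end{pmatrix},$$
whose larger eigenvalue is $\lambda_p$. Let $x_p$ be the corresponding unit combination of $x_{p-1}$ and $\mathbf 1_p$. By induction, w.h.p. $\lambda_{\max}(A_T^*A_T)>2/\omega$.

Let $X$ be the identity on $T$. For any prescribed $T$ and any prescribed finite sequence of supports, the resulting iterate is a polynomial in $A$ that vanishes at $A=0$. The determinant of the block $X^j_{(T)}-I$ is thus a nonzero polynomial in $A$. Almost surely, none of these countably many determinants vanishes.

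If $X^j\to X$, then $T^j=T$ for all $j$ from some $j_0$ on, and
$$X^j_{(T)}-I=(I-\omega A_T^*A_T)^{j-j_0}\big(X^{j_0}_{(T)}-I\big).$$
The last factor is invertible, and $I-\omega A_T^*A_T$ has an eigenvalue below $-1$. This is a contradiction.

(ii) Take $\rho=a/\Lambda$. As $\delta\to0$, we have $\gamma\to2a<\mathcal I(2)<1/3$. Apply Lemma 1 with $\lambda_-=1/4$, with $\lambda_+$ slightly below $2$, and with a small fixed $\eta$. It shows that $D=I-A_T^*A_T$ has norm less than $1$ for every $T$. Lemma 2 with $q=1$ gives $\|A_{T\setminus\{i\}}^*a_i\|^2\le1/3$ for all $T$ and $i$.

Suppose $X^{j-1}$ is supported on $T$ and equals $I-D^{j-1}$ there, as it does for $j=1$. The proxy is $I-D^j$ on $T$. Every other row is $a_i^*A_TD^{j-1}$, of norm at most $1/\sqrt3$.

For $i\in T$ we have $D_{ii}=o(1)$ and, for $j\ge2$,
$$|(D^j)_{ii}|\le(D^2)_{ii}\le1/3+o(1).$$
The rows in $T$ therefore have norm at least $2/3-o(1)>1/\sqrt3$. Hence $T^j=T$ for all $j$, and $X^j\to X$. ∎

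**Theorem 3** (SNIHT)**.** *There are absolute constants $\rho_0,\beta_0>0$ such that, if $\rho\le\rho_0$ and $\beta\ge\beta_0$, then w.h.p. SNIHT fails on some $X\in\chi^{13}(k)$.*

*Proof:* The constants in $O(\cdot)$ are absolute in this proof. Apply Lemma 4 with $c=1/5$, $s=\sqrt{24}/5$, and a small absolute $\theta$. Take $\beta$ large enough that $\epsilon\le\theta$.

By (3), $\|w\|=1+O(\theta)$, and we rescale $w$ to be a unit vector. Then $\langle A_B^*a_2,w\rangle=s+O(\theta)$. With (4) this gives $A_B^*a_2=sw+O(\sqrt\theta)$. Applying $A_B^*$ to $ca_1+sa_2=A_Bw+O(\theta)$ then gives $A_B^*a_1=cw+O(\sqrt\theta)$. The Gram matrix of the columns in $B,1,2$ is thus within $O(\sqrt\theta)$, in operator norm, of
$$\Gamma=\begin{pmatrix}I&cw&sw\\cw^*&1&0\\sw^*&0&1\end{pmatrix}.$$

*The signal.* Let $X$ have rows $[\,I,\ 0\,]$ on $B$, and let its row $2$ be $-s\zeta$, where $\zeta=[\,w^*,\ -1/6\,]$. Its nonzero singular values are $1$ and those of $\left(\begin{smallmatrix}1&0\\-s&s/6\end{smallmatrix}\right)$. The latter two enclose $1$, and their ratio $t$ satisfies $t+1/t=6/s+37s/6<13$. Hence $X\in\chi^{13}(k)$.

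*The ideal iteration.* First replace the Gram matrix by $\Gamma$ and force the support to be $S$. The vector $y=(w,-c,-s)$ lies in the kernel of $\Gamma$. Thus $Z=X-y\zeta$ is supported on $S$ and satisfies $\Gamma Z=\Gamma X$. The iterates are
$$X^j=(I-\Phi_j)Z,\qquad\Phi_j=\prod_{i\le j}(I-\omega^i\Gamma_{SS}),$$
and row $2$ of the proxy $W^j$ is $\omega^js\,w^*\Phi_{j-1}Z$.

The matrix $\Gamma_{SS}$ has eigenvalues $1\pm1/5$ on the plane spanned by $w$ and $e_1$, and eigenvalue $1$ on its orthogonal complement. For any steps in $[5/6,5/4]$, each factor of $\Phi_j$ has norm at most $1/2$ on the plane and at most $1/4$ on the complement. In orthonormal coordinates, the part of $Z$ in the plane is
$$\frac1{30}\begin{pmatrix}0&5\\6&-1\end{pmatrix},$$
which has norm less than $0.21$. The rows of the proxy therefore behave as follows.

- Every row in $B$ has norm at least $3/4-o(1)$, because $\|w\|_\infty=o(1)$.
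- For $j=1$, row $1$ has norm $\omega^1/5$ and row $2$ has norm less than $\omega^1/6$.
- For $j\ge2$, row $1$ has norm at least $0.2-0.21/4>0.147$, and row $2$ has norm at most $\frac54\cdot\frac12\cdot0.21<0.132$.

In every iteration, each row in $S$ exceeds row $2$ in norm by at least $0.01$.

*The actual iteration.* As long as the support is $S$, (1) puts each actual step within $O(\sqrt\theta)$ of $[5/6,5/4]$. Compare with the ideal iteration that uses the nearest steps in this interval. The ideal iterates are bounded in operator norm, so the operator norm $d_j$ of the difference satisfies
$$d_j\le0.6\,d_{j-1}+O(\sqrt\theta).$$
The proxies on $S\cup\{2\}$ thus differ by $O(\sqrt\theta)$, uniformly in $j$. By (2) and Lemma 3(d), all other rows of the actual proxy have norm $O(\sqrt\rho)$.

For small $\theta$, the comparison at $j=1$ shows that $T^0=S$, and induction gives $T^j=S$ for all $j$. Row $2$ of every iterate is zero, so $X$ is not recovered. ∎

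**Theorem 4** (SHTP and SNHTP)**.**

*(i) For each $\kappa>1$ there are $\rho_0,\beta_0>0$ such that, if $\rho\le\rho_0$ and $\beta\ge\beta_0$, then w.h.p. both algorithms fail on some $X\in\chi^\kappa(k)$.*

*(ii) For each $a>1/2$ there is $\rho_0>0$ such that, if $\rho\le\rho_0$ and $\beta\ge a\log(1/\rho)$, then w.h.p. SHTP fails on some $X\in\chi^1(k)$. The same holds for SNHTP if $a>2$.*

*(iii) For small enough $\delta$, $\rho_1^{alg}(\delta)\ge a\log\Lambda/\Lambda$ holds for SHTP if $0<a<1/4$, and for SNHTP if $0<a<1/6$.*

*Parts (i) and (ii) hold for SHTP with any fixed step in $(0,1]$.*

*Proof of (i) and (ii):* Apply Lemma 4 with the following parameters.

- In (i), take $\theta=\theta_0$, $d=1/\kappa$, and $s^2=(1-d^2)/4$.
- In (ii), take $d=1$ and $s^2=\theta\rho/4$. Choose $\theta$ so that $(1-2\theta)a$ exceeds $1/2$ for SHTP and $2$ for SNHTP.

In either case we may assume that $\rho$ and $\epsilon$ are small in terms of $\theta$ and $\kappa$, that $s\le1/2$, and that $\rho\le4s^2/\theta$. Let $X$ be diagonal on $T$, with entry $1$ on $B$ and entry $d$ at index $2$. We omit $o(1)$ terms, since the final comparisons have fixed positive margins.

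*The first support.* By (2) and Lemma 3(d), the squared row norms of $A^*Y$ are
$$1+\rho\ \ \text{on }B,\qquad \|A_B^*a_1\|^2\ \ \text{at }1,\qquad d^2+\|A_B^*a_2\|^2\ \ \text{at }2,\qquad\rho\ \ \text{elsewhere}.$$
In (i), (4) bounds the value at $1$ below by $(1-s^2)(1-\epsilon^2)$ and the value at $2$ above by $1-2s^2+\rho$. In (ii), the value at $1$ exceeds $1+\rho$, and the value at $2$ is at most $1+\rho-\theta\rho/8$. In both cases $T^1=S$.

*A fixed point criterion.* Let $v$ be the coefficient vector of $P_Sa_2$ in the columns of $A_S$. The rows of $X^1$ are $e_i^*+dv_ie_2^*$ for $i\in B$ and $dv_1e_2^*$ at index $1$. Also $R^1=d(P_S^\perp a_2)e_2^*$.

With step $\omega$, the next proxy has row norms at least $1$ on $B$, $d|v_1|$ at index $1$, and $\omega d\|P_S^\perp a_2\|^2$ at index $2$. The other rows are $o(1)$ by Lemma 3(e). Hence the support remains $S$ forever if every permitted step satisfies, with a fixed margin,
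$$\omega\|P_S^\perp a_2\|^2<\min\{1,|v_1|\}.\tag{5}$$

*Estimates.* Put $\tilde a_i=P_B^\perp a_i$. By (3) and (4),
$$\|P_Ba_2\|^2\le2\big((1+\theta)s^2+\rho\big).$$
Thus $\|\tilde a_2\|^2\ge0.43$, and $\|P_Ba_2\|\le Ks$ with $K$ depending only on $\theta$. Since $c\tilde a_1=P_B^\perp r-s\tilde a_2$, we have $c\|\tilde a_1\|\le s+\epsilon$ and
$$c\,|\langle\tilde a_1,\tilde a_2\rangle|\ge s\|\tilde a_2\|^2-|\langle r,a_2\rangle|-\|r\|\,\|P_Ba_2\|\ge s(0.43-\epsilon^2-K\epsilon)\ge s/3 .$$
Now $v_1=\langle\tilde a_1,\tilde a_2\rangle/\|\tilde a_1\|^2$ and $c>3/4$. Also $sP_S^\perp a_2=P_S^\perp r$. It follows that
$$|v_1|\ge\frac{s}{4(s+\epsilon)^2},\qquad\|P_S^\perp a_2\|^2\le\min\Big\{1-\frac{s^2}{9(s+\epsilon)^2},\ \frac{\epsilon^2}{s^2}\Big\}.\tag{6}$$

For SHTP in (ii), $s$ has order $\sqrt\rho$ and $\epsilon^2\le\rho^{(1-2\theta)a}$. Thus $4(s+\epsilon)^2<s$ for small $\rho$, and (6) gives (5) for every $\omega\le1$.

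In the remaining cases we may assume $\epsilon\le s^2/20$. The inner product bound above gives $\|\tilde a_1\|\ge s/3$. If $\|A_Sx\|=1$, then $|x_1|\le3/s$, and (3) gives $\|x_B\|\le\sqrt2(1+3/s)$. Hence $\|x\|^2<34/s^2$. Every step permitted by (1), as well as every $\omega\le1$, is therefore at most $34/s^2$. By (6), the left side of (5) is at most $34/400$, while $|v_1|>0.4$. This proves (i) and (ii).

*Proof of (iii):* Take $\rho=a\log\Lambda/\Lambda$, so that $\gamma\sim2a\log\Lambda$ as $\delta\to0$. Apply Lemma 1 with $\eta=1/\Lambda$, $\lambda_+=2\gamma$, and $\lambda_-=e^{-\gamma-2}$. For small $\delta$, the eigenvalues of every $A_Q^*A_Q$ with $|Q|\le k$ lie in $[\lambda,3\gamma]$, where $\lambda=e^{-\gamma-2}/4$.

Let $X$ be the identity on an arbitrary support $T$. Put $S=T^1$ and $M=T\setminus S$. If $M$ is empty, then $X^1=X$, so suppose it is not. For $i\in T$, the squared norm of row $i$ of $A^*Y$ is
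$$1+\|A_{T\setminus\{i\}}^*a_i\|^2+o(1).\tag{7}$$
Every $i\in S\setminus T$ therefore has $\|A_T^*a_i\|^2>1/2$. Lemma 2 with $x=1/2$ gives $|M|=|S\setminus T|<q=\lceil3\gamma\rceil$.

Lemma 2 with $x=2\rho$ shows that $\|A_{T\setminus\{i\}}^*a_i\|^2\le2\rho$ for all but a bounded number of indices. In particular this holds for some $i\in S\cap T$. No index of $M$ outranks this $i$, so (7) and (2) give $\|A_S^*a_t\|^2\le3\rho$ for every $t\in M$. Consequently
$$\|A_S^*A_M\|\le b:=\sqrt{3\rho q}.$$

In the columns indexed by $M$, the iterate $X^1$ equals $(A_S^*A_S)^{-1}A_S^*A_M$ and the residual equals $P_S^\perp A_M$. In the other columns $X^1$ agrees with $X$ and the residual is zero. Up to $o(1)$, the row norms of the second proxy, with step $\omega$, are:

- at least $1$ on $S\cap T$;
- at least $\omega(1-b^2/\lambda)$ on $M$;
- at most $b/\lambda$ on $S\setminus T$;
- at most $\omega b/\sqrt\lambda$ elsewhere, by (2) and $\|P_SA_M\|\le b/\sqrt\lambda$.

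As $\delta\to0$, we have $\log b\sim-\frac12\log\Lambda$ and $\log\lambda\sim-2a\log\Lambda$. For SHTP with $a<1/4$, it follows that $b/\lambda\to0$. For SNHTP with $a<1/6$, (1) gives $1/(3\gamma)\le\omega\le1/\lambda$, and both $\gamma b/\lambda$ and $b/\lambda^{3/2}$ tend to zero. In either case $T^2=T$ and $X^2=X$. ∎

**Theorem 5** (SCoSaMP)**.**

*(i) If $\rho<\min\{1/2,\kappa^{-2}\}$, then w.h.p. SCoSaMP recovers every $X\in\chi^\kappa(k)$ in one iteration. The variant tested in [1], which takes $|S^j|=k$, needs at most two iterations.*

*(ii) If $m<2k\le n$ and $k\le m$, then almost surely SCoSaMP as defined in Section II-B recovers no $X\in\chi^\kappa(k)$.*

*Proof:* (i) Let $X$ have support $T$ and $\sigma_k(X)=1$. For $i\in T$,
$$\|a_i^*Y\|^2\ge\|A_T^*a_i\|^2\ge1-o(1).$$
Fix $x\in(\rho,\kappa^{-2})$. By Lemma 2 there is a constant $q$, independent of $X$, such that all but fewer than $q$ indices $i\notin T$ satisfy $\|a_i^*Y\|^2\le\kappa^2x<1$. Thus $T\subset S^1=Q^1$. Since $|Q^1|=2k\le m$, the least squares solution is unique and equals $X$.

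For the variant, $Q^1=T^0=:S$, and $M=T\setminus S$ has fewer than $q$ elements. The rows of $U^1$ in $T\cap S$ are nonzero, because the nonzero rows of $X$ are linearly independent. Hence $T\cap S\subset T^1$. Moreover $R^1=P_S^\perp AX_{(M)}$.

By [11, Thm. 1], there is $\lambda=\lambda(\delta,\rho)>0$ such that w.h.p. every set of $k+1$ columns has a Gram matrix with least eigenvalue at least $\lambda$. For $t\in M$ it follows that $\|a_t^*R^1\|\ge\|P_S^\perp a_t\|^2\ge\lambda$. Since $\|A^*R^1\|_F$ is bounded, only a bounded number of rows are this large. Thus $M\subset S^2$ and $T\subset Q^2$. As $|Q^2|\le2k\le m$, we obtain $X^2=X$.

(ii) The iterates take finitely many values, so recovery requires $X^j=X$ for some $j$. Then $T\subset Q^j$ and $U^j=PX$, where $P$ projects onto the row space of $A_{Q^j}$. Since $X$ has rank $k$, the identity $U^j_{(T)}=X$ forces $Pe_t=e_t$ for all $t\in T$. Every null vector of $A_{Q^j}$ must then vanish on $T$. But $|Q^j|>m$, and almost surely any $m+1$ columns have a null vector with no zero entry. This is a contradiction. ∎

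### C. Proof of Main Results

*Proof of Theorem 1:* The SCoSaMP row is Theorem 5.

By [1, Cor. 1 and Table I], all four hard thresholding algorithms recover every matrix with at most $k$ nonzero rows if the restricted isometry constant of order $3k$ is below $1/5$. Lemma 1, applied with $3k$ in place of $k$, gives this condition for $\rho\le c_0/\Lambda$ and small $\delta$, with $c_0>0$ absolute. This proves the lower bounds of order $1/\Lambda$.

For $\rho=a/\Lambda$ or $\rho=a\log\Lambda/\Lambda$ with $a$ fixed, we have $\rho\to0$ and $\beta\sim2\rho\Lambda$ as $\delta\to0$.

Take first $\rho=a/\Lambda$. Theorem 2(i) gives failure of SIHT when $2a>\mathcal I(2)=1-\log2$, matching Theorem 2(ii). For large $a$, Theorems 3 and 4(i) give the other upper bounds of order $1/\Lambda$. Here we use that $\chi^\kappa(k)$ increases with $\kappa$.

Now take $\rho=a\log\Lambda/\Lambda$, so that $\beta\sim2a\log(1/\rho)$. Theorem 4(ii) gives failure of SHTP for $a>1/4$ and of SNHTP for $a>1$. Together with Theorem 4(iii), this completes Table I. ∎

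*Proof of Corollary 1:* For large $C$, the hypotheses make $N$ large and $\beta$ at least an absolute multiple of $C$. Take $\rho_0<13^{-2}$ small enough for Theorems 3 and 4(i). The conclusion follows from Theorems 2(i), 3, 4(i), and 5(i). ∎

## References

[1] J. D. Blanchard, M. Cermak, D. Hanle, and Y. Jing, "Greedy algorithms for joint sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, no. 7, 2014.

[2] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, no. 2, pp. 1135–1146, 2012.

[3] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996.

[4] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, no. 6, pp. 3613–3641, 2012.

[5] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: A missing link between compressive sensing and array signal processing," arXiv:1004.4398.

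[6] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, vol. 19, no. 7, pp. 427–430, 2012.

[7] A. Petrosyan, H. Tran, and C. Webster, "Reconstruction of jointly sparse vectors via manifold optimization," arXiv:1811.08778.

[8] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, vol. 14, pp. 655–687, 2008.

[9] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inform. Theory*, vol. 56, no. 1, pp. 505–519, 2010.

[10] S. Foucart, "Recovering jointly sparse vectors via hard thresholding pursuit," in *Proc. SAMPTA*, 2011.

[11] J. D. Blanchard, C. Cartis, and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?" *SIAM Review*, vol. 53, no. 1, pp. 105–125, 2011.

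[12] J. D. Blanchard, C. Cartis, J. Tanner, and A. Thompson, "Phase transitions for greedy sparse approximation algorithms," *Appl. Comput. Harmon. Anal.*, vol. 30, no. 2, pp. 188–203, 2011.

[13] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," arXiv:1309.5406.

[14] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inform. Theory*, vol. 60, no. 6, 2014.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
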